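# Fully Dynamic Influence Analysis for Weighted Cascades on Undirected Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the weighted cascade model, a vertex of degree $d$ is influenced by each neighbor with probability $1/d$. A single edge update therefore changes the probabilities of all edges entering its endpoints. We ask what it costs to keep an influence index faithful to this rule, and show that the cost is small on undirected networks.

For any sequence of edge additions and deletions on $n$ fixed vertices, chosen independently of the algorithm's randomness, we maintain a $(1-1/e-\epsilon)$-approximate seed set of size $k$ in expected amortized time $\tilde O(\min\{k,n^{1/3}\})$ per update. In the same setting, an index with expected update time $\tilde O(n^{1/3})$ estimates the influence of every vertex set within a factor of $1\pm\epsilon$. Both guarantees hold with high probability at each time. With arbitrary propagation probabilities, maintaining a seed set requires $n^{1-o(1)}$ time per update under the Strong Exponential Time Hypothesis (SETH). Our analysis rests on a birthday inequality for sketches, and on a proof that large sketches force a large optimum.

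## 1. INTRODUCTION

Ohsaka, Akiba, Yoshida, and Kawarabayashi [10] introduced an index that keeps reverse reachable sets, called *sketches*, up to date in an evolving network. They repair sketches with *reachability trees*, and avoid scanning the index with a *skipping method*. Their analysis counts the sketches that an update examines. It leaves the running time unbounded, since that depends on how large cascades become.

Their experiments suggest that there is more to be said. On their three undirected networks, an edge addition takes 0.14–1.2 ms under the *weighted cascade* (WC) model, against 6.9–42.5 ms under the trivalency model. However, their edge addition sets only the probability of the new edge. To remain in the WC model after adding $uv$, one must also change $d(u)+d(v)$ other probabilities. This leads to our question.

*Can the index be updated provably fast on every undirected network, with the WC probabilities renormalized after each update?*

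We show that it can, with no assumption on degrees or expansion. Throughout, the vertex set is fixed, the update sequence is oblivious, and $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$.

### 1.1 Influence estimation

Our index has expected size $\tilde O(n+m)$, where $m$ is the current number of edges, and processes each update in expected time $\tilde O(n^{1/3})$. It estimates the influence of all vertex sets simultaneously with relative error $\epsilon$. A query about a single vertex takes constant time (Theorem 5.14).

### 1.2 Influence maximization

Our main result maintains a $(1-1/e-\epsilon)$-approximate seed set of size $k$ in expected amortized time $\tilde O(\min\{k,n^{1/3}\})$ (Theorem 5.15). This is polylogarithmic for constant $k$ and $\epsilon$, and sublinear for every $k$. Peng [11] achieved $\tilde O(k)$ for networks in which edges are only added and probabilities never decrease. That excludes the WC model even without deletions. To our knowledge, no sublinear update time was known in our setting.

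### 1.3 Our solution

A vertex of degree $d$ has influence at most $d+1$, while an incident update changes its random choices with probability $O(1/d)$. These factors cancel, so an update alters few sketches.

The difficulty is that WC sketches grow like critical branching processes. If their mean size is $\rho$, then the sketches covered by good seeds can have size about $\rho^2$. We can afford neither to regenerate such sketches nor, for small $k$, to read them during seed selection. Our contributions address this as follows.

- We give a renormalizing update procedure, a greedy procedure that never scans a sketch, and a schedule that follows the optimum as it rises and falls (Section 4).
- We show that an update changes the influence of any set by $O(1)$ (Section 5.1).
- We prove a birthday inequality, which implies that two independent sketches share only $\tilde O(\rho)$ vertices (Section 5.2).
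- We prove that large sketches force a large optimum, and hence allow long intervals between recomputations (Section 5.3).

Sections 2 and 3 give related work and definitions. Section 5.4 derives the time bounds, and Section 6 concludes.

## 2. RELATED WORK

### 2.1 Influence analysis in static networks

Kempe *et al.* [7] formulated influence maximization and introduced the WC model. Sketches are due to Borgs *et al.* [3], and Guo *et al.* [4] accelerated their generation with geometric jumps. Seddighin [13] and Zhang [15] recently obtained $\tilde O(n+m)$ time for every $k$.

Schoenebeck and Tao [12] bounded the WC influence of a set in an undirected graph in terms of its edge cut. Our Lemma 5.1 is a path-counting form of their bound for a single vertex. Our martingale treatment of the search follows Nachmias and Peres [9], and Lemma 5.6(ii) is a directed form of a tail bound of Aizenman and Newman [1]. Our greedy procedure adapts lazy evaluation [8] and approximate greedy selection [2].

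### 2.2 Influence analysis in dynamic networks

Ohsaka *et al.* [10] and Yang *et al.* [14] maintain sketches under updates, without sublinear time guarantees. Huang and Wang [6] support renormalization in constant time in the structure that samples a vertex's incoming edges. Their index does not maintain sketches or seeds.

Besides his incremental algorithm, Peng [11] proved that under SETH, fully dynamic influence maximization with arbitrary probabilities needs $n^{1-o(1)}$ amortized time, even for the approximation ratio $2^{-(\log n)^{1-o(1)}}$. We borrow his idea of sampling target vertices independently. Batching updates at fine scales, on a schedule independent of the samples, also appears in Hajiaghayi's work on unconstrained submodular maximization [5].

## 3. PRELIMINARIES

### 3.1 Notations

Let $G=(V,E)$ be a simple undirected graph with neighborhoods $N(x)$ and degrees $d(x)$. Put $P(x,u)=1/d(x)$ for $u\in N(x)$, and $P(x,u)=0$ otherwise. Each ordered pair, or *arc*, $xu$ is *active* independently with probability $P(x,u)$. An active arc $xu$ means that $u$ influences $x$, so arcs point against the flow of influence. For a simple path $\gamma$, let $w(\gamma)$ be the probability that all its arcs are active.

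Let $R_z$ be the set of vertices reachable from $z$ along active arcs. For an integer $s\ge1$, define
$$\rho_s(z)=\mathbb E\min\{|R_z|,s\},\qquad \rho=\rho(G)=\max_z\mathbb E|R_z|.$$

We assume that $\epsilon\le 1/100$ and that $1/\epsilon$ is polynomially bounded in $n$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, where the constant $c$ can be made arbitrarily large by increasing the hidden constants. Such failures contribute negligibly to the expectation of any polynomially bounded quantity. Arithmetic, logarithms, and uniform random numbers have unit cost.

### 3.2 Problem definition

The WC *influence spread* of $S\subseteq V$ is
$$\sigma(S)=\sum_{z\in V}\Pr[R_z\cap S\ne\emptyset].$$
For $1\le k\le n$, let $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$. Note that $\sigma(S)\ge|S|$, and so $\mathrm{OPT}\ge k$.

The input is a sequence $G_0,G_1,\dots$ of graphs on $V$, fixed in advance and revealed one update at a time. The graph $G_0$ has no edges, and consecutive graphs differ in one edge. We write $\sigma_t$ and $\mathrm{OPT}_t$ for the quantities defined by $G_t$ and its degrees. At each time $t$, we wish to estimate $\sigma_t$ and to hold a $k$-set whose influence is close to $(1-1/e)\mathrm{OPT}_t$ or better.

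### 3.3 The search process

We generate $R_z$ by breadth-first search with a first-in-first-out queue. Each step dequeues a vertex, exposes its outgoing arcs, and enqueues the undiscovered heads of the active ones. The search takes $\tau=|R_z|$ steps. After $j$ steps, let $\mathcal F_j$ be the history, $Q_j$ the queue, and $Z_j$ the number of active non-tree arcs found. The vertices dequeued later are reached from $Q_j$ along unexposed arcs. Hence
$$\mathbb E[\min\{\tau-j,s\}\mid\mathcal F_j]\le\sum_{y\in Q_j}\rho_s(y).\tag{1}$$

We use one standard concentration bound. Suppose that coins $\xi_i\in\{0,1\}$ are exposed in turn, with success probabilities $p_i$ and weights $a_i\in[0,1]$ determined by the past. Since $\mathbb E e^{a(\xi-p)}\le e^{a^2p}$, the maximal inequality for nonnegative supermartingales shows that, w.h.p., every prefix satisfies
$$\sum_i a_i(\xi_i-p_i)\le\sum_i a_i^2p_i+O(\log n).\tag{2}$$
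By scaling, weights in a fixed interval $[0,A]$ satisfy, w.h.p.,
$$\sum_i a_i\xi_i\le2\sum_i a_ip_i+O(A\log n).\tag{3}$$

## 4. PROPOSED METHOD

### 4.1 Index structure

A *sketch* with target $z$ stores $R_z$ and the active arcs leaving its vertices. The arcs are divided into a reachability tree rooted at $z$, as in [10], and a list of non-tree arcs.

Let $b=\lceil C\epsilon^{-2}\log n\rceil$ for a large constant $C$. The *index at scale* $\lambda\ge1$, denoted by $I^\lambda$, has $b$ slots for each target vertex. Each slot is used independently with probability $1/\lambda$, and each used slot holds an independent sketch. For $G_0$, construction takes $\tilde O(n)$ time.

Let $I_v$ be the collection of sketches containing $v$, and let $I_S=\bigcup_{v\in S}I_v$. The index keeps its own copy of the graph, all the collections $I_v$, and a heap of vertices keyed by $|I_v|$. It also lists the active occurrences of arcs, both by arc and by tail. Every collection supports insertion, deletion, and access by rank in $O(\log n)$ time.

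### 4.2 Supporting queries

**Influence estimation.** We return $\hat\sigma(S)=\lambda|I_S|/b$. This takes constant time for one vertex, and $O(\sum_{v\in S}(1+|I_v|))$ time in general.

**Influence maximization.** Algorithm 1 works only with the collections $I_v$. The additive slack of one in Line 4 ensures that a vertex is rejected only if it lies in at least *two* covered sketches.

> **Algorithm 1** MaximizeInfluence$(I,k)$
> 1. Set $S\leftarrow\emptyset$. Repeat Lines 2–5 until $|S|=k$.
> 2. Take $v\notin S$ with the largest key $\kappa=|I_v|$.
> 3. Remove the sketches marked as covered from $I_v$. Let $r$ be the number that remain.
> 4. If $r\ge(1-\epsilon)\kappa-1$, add $v$ to $S$ and mark these $r$ sketches as covered.
> 5. Otherwise, lower the key of $v$ to $r$.
> 6. Undo all changes to the index, and return $S$ and $\hat\sigma(S)$.

### 4.3 Supporting dynamic update operations

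#### 4.3.1 Synchronizing one index

The procedure Sync$(I,G')$ moves an index directly from its stored graph $G$ to a graph $G'$. Primes refer to $G'$.

**Switching.** For every vertex $x$ whose neighborhood changed, and every sketch in $I_x$, treat each arc $xu$ independently. Write $p=P(x,u)$ and $p'=P'(x,u)$. If $p'<p$ and the arc is active, switch it off with probability $(p-p')/p$. If $p'>p$ and the arc is inactive, switch it on with probability $(p'-p)/(1-p)$.

The skipping method of [10] selects items independently with a common probability, using geometric jumps to visit only the selected items. We apply it to groups of (sketch, head) pairs. Here $N,N',d,d'$ refer to $x$.

- Active pairs with head in $N\setminus N'$ are all switched off.
- Pairs in $I_x\times(N'\setminus N)$ are switched on with probability $1/d'$.
- If $d'>d$, active pairs with head in $N\cap N'$ are switched off with probability $1-d/d'$.
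- If $d'<d$, we sample from all of $I_x\times(N\cap N')$ with the common switching probability, and ignore pairs that are already active.

**Repairing.** Consider a sketch with vertex set $R$ in which some arc was switched. Mark the set $D$ of vertices whose tree path contains an arc that was switched off. The vertices of $R\setminus D$ remain reachable. Every active arc leaving $R\setminus D$ is either a stored non-tree arc or has just been switched on.

Run a search from the heads of these arcs, never entering $R\setminus D$. At vertices of $D$, use the stored arcs after switching. At vertices outside $R$, draw fresh arcs from $P'$ by skipping. Finally, attach the search forest to the tree, discard the unvisited vertices of $D$, and update the affected collections.

#### 4.3.2 Choosing the scale

The appropriate scale is about $\mathrm{OPT}/k$, which changes over time. We keep independent indices at scales $\lambda=1,2,4,\dots,\Lambda$, where $\Lambda$ is the least power of two that is at least $n/k$. Each index records the edges in which its graph differs from the current graph. Its *period* $B_\lambda$ is the largest power of two not exceeding $\max\{1,\epsilon k\lambda\}$. We call Algorithm 2 at every time $t\ge0$.

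> **Algorithm 2** Track$(t)$
> 1. For $\lambda=\Lambda,\Lambda/2,\dots,1$, execute Lines 2 and 3.
> 2. If $B_\lambda$ divides $t$, *refresh* scale $\lambda$: call Sync$(I^\lambda,G_t)$ and set $(S_\lambda,F_\lambda)\leftarrow$ MaximizeInfluence$(I^\lambda,k)$.
> 3. If $F_\lambda\ge2k\lambda$ or $\lambda=1$, return a pointer to $S_\lambda$.

## 5. THEORETICAL ANALYSIS

### 5.1 Correctness

**Lemma 5.1.** *For every vertex $x$, the sum of $w(\gamma)$ over all simple paths $\gamma$ ending at $x$ is at most $d(x)+1$. In particular, $\sigma(\{x\})\le d(x)+1$.*

*Proof.* The trivial path contributes one. Let $\gamma=(v_0,\dots,v_\ell=x)$ with $\ell\ge1$. A simple random walk from $x$ begins with the moves $v_{\ell-1},\dots,v_0,v_1$ with probability $\prod_{i=0}^{\ell}1/d(v_i)=w(\gamma)/d(x)$. On this event, the reversal of $\gamma$ is the maximal self-avoiding prefix of the walk. The events for different $\gamma$ are therefore disjoint. □

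**Lemma 5.2.** *If $G$ and $G'$ differ in $\Delta$ edges, then*
$$\sum_x\bigl(1+\max\{d(x),d'(x)\}\bigr)\sum_u|P(x,u)-P'(x,u)|\le8\Delta.\tag{4}$$
*Moreover, $|\sigma(S)-\sigma'(S)|\le8\Delta$ for every $S\subseteq V$.*

*Proof.* Suppose that the two neighborhoods of $x$ differ in $\delta>0$ vertices, and let $\bar d=\max\{d(x),d'(x)\}$. Then $\sum_u\min\{P(x,u),P'(x,u)\}\ge1-\delta/\bar d$. Thus the inner sum in (4) is at most $2\delta/\bar d$, and $x$ contributes at most $4\delta$. The values $\delta$ sum to $2\Delta$.

Couple the two models by applying the switching rule to every arc. If $z$ reaches $S$ in $G$ but not in $G'$, then some simple active path $\gamma$ from $z$ is followed by an arc $xu$ that was switched off. For given $\gamma$ and $u$, this has probability at most $w(\gamma)|P(x,u)-P'(x,u)|$. Summing over $z,\gamma,u$ and applying Lemma 5.1 and (4) gives $\sigma(S)-\sigma'(S)\le8\Delta$. The other direction is symmetric. □

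This fails for the WC model on directed graphs. There, adding an edge from an isolated vertex $u$ to the center of an out-star can raise $\sigma(\{u\})$ by $n-1$.

**Lemma 5.3.** *Fix $G$ and $G'$. Suppose that the sketches of $I^\lambda$, ignoring the choice of trees, are distributed as in a fresh index for $G$. After Sync, they are distributed as in a fresh index for $G'$. A fresh index satisfies, w.h.p.,*
$$|\hat\sigma(S)-\sigma(S)|\le\epsilon\max\{\sigma(S),\lambda|S|\}\quad\text{for all }S\subseteq V.\tag{5}$$

*Proof.* Complete a sketch by drawing the arcs of all vertices outside it. The result has the product law $P$, and switching all of its arcs gives the product law $P'$. The new states of arcs with tails outside the old sketch are independent of the stored data and its switches, so they may equally be drawn afresh. The repair computes exactly the reachable set in the new configuration. Different sketches use independent randomness.

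Next, $|I_S|$ is a sum of independent indicators with total mean $b\sigma(S)/\lambda$. By the Chernoff bound, (5) fails for $S$ with probability at most $2\exp(-\epsilon^2b|S|/3)$. Take a union bound over nonempty $S$. □

**Lemma 5.4.** *Assume (5), and let $M=\max\{\mathrm{OPT},k\lambda\}$. Algorithm 1 returns a set $S$ with $\hat\sigma(S)\ge(1-1/e)\mathrm{OPT}-3\epsilon M$.*

*Proof.* Keys are upper bounds on marginal coverage. Let $S^*$ be optimal. When the current set is $A$, the next selected vertex therefore covers at least $(1-\epsilon)(|I_{S^*}|-|I_A|)/k-1$ new sketches. After $k$ selections,
$$|I_S|\ge(1-e^{-(1-\epsilon)})|I_{S^*}|-k\ge(1-1/e-\epsilon)|I_{S^*}|-k.$$
Multiply by $\lambda/b$, and use (5) and $b\ge1/\epsilon$. □

**Theorem 5.5.** *The refresh times of scale $\lambda$ are determined by the input and the randomness of larger scales. At each time $t$, the following hold w.h.p.*

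1. *The returned set $S$ satisfies $\sigma_t(S)\ge(1-1/e-20\epsilon)\mathrm{OPT}_t$.*
2. *Every scale $\lambda$ reached by Algorithm 2 satisfies $\mathrm{OPT}_t\le10k\lambda$.*

*Proof.* The first assertion follows from the order of the loop. Conditioning on the larger scales and applying Lemma 5.3 repeatedly, we see that (5) holds w.h.p. at any given refresh.

Suppose that $\lambda$ is reached at time $t$, and let $t'\le t$ be the last multiple of $B_\lambda$. The periods of larger scales are multiples of $B_\lambda$, so none of those scales is refreshed in $(t',t]$. Hence $\lambda$ was also reached, and refreshed, at time $t'$. Moreover, $t-t'\le\epsilon k\lambda$. Assume (5) at these $O(\log n)$ refreshes.

If the algorithm returns at $\lambda$, then $\mathrm{OPT}_{t'}\ge k\lambda$. This is trivial for $\lambda=1$, and otherwise follows from $F_\lambda\ge2k\lambda$ and (5). Lemma 5.4, (5), and Lemma 5.2 now give
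$$\sigma_t(S_\lambda)\ge(1-1/e-12\epsilon)\mathrm{OPT}_{t'},\qquad \mathrm{OPT}_t\le(1+8\epsilon)\mathrm{OPT}_{t'}.$$
This proves claim 1.

If the algorithm continues past $\lambda$, then $F_\lambda<2k\lambda$, and Lemma 5.4 gives $\mathrm{OPT}_{t'}\le4k\lambda$. By Lemma 5.2, $\mathrm{OPT}_t\le5k\lambda$, which is claim 2 for the scale $\lambda/2$. For the top scale, $\mathrm{OPT}_t\le n\le k\Lambda$. □

### 5.2 Sizes and overlaps of sketches

In this subsection and the next, the graph is fixed.

**Lemma 5.6.** *The search from any vertex $z$ has the following properties.*

*(i) For integers $s\ge1$, we have $\Pr[\tau>s]\le5/\sqrt s$ and $\rho_s(z)\le10\sqrt s$.*

*(ii) W.h.p., $\tau=O(\rho^2\log n)$.*

*(iii) The process $|Q_j|+Z_j$ is a supermartingale. W.h.p., it is $O(\sqrt j\log n)$ for all $1\le j\le\tau$, and hence is always $\tilde O(\rho)$.*

*Proof.* (i) Consider a step after the first, in which a vertex of degree $d$ is dequeued and $\eta$ vertices are enqueued. Given the past, $\mathbb E\eta\le1$. The parent of the dequeued vertex is a discovered neighbor, so $\Pr[\eta=0]\ge(1-1/d)^{d-1}\ge1/e$. For $\theta>0$, it follows that
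$$\mathbb Ee^{\theta(1-\eta)}\ge1+\theta(1-\mathbb E\eta)+\tfrac{\theta^2}{2}\Pr[\eta=0]\ge1+\theta^2/6.$$
With $\theta=\sqrt{6/s}$, the process $e^{-\theta|Q_j|}(1+1/s)^{-(j-1)}$ is therefore a submartingale for $1\le j\le\tau$. Thus
$$1-\tfrac12\Pr[\tau>s]\ge\mathbb E(1+1/s)^{-(\tau-1)}\ge\mathbb Ee^{-\theta|Q_1|}\ge1-\theta.$$
This gives the tail bound, and summing the tail bounds $\rho_s(z)$.

(ii) Expose the arcs one at a time in search order. The Doob martingale of $\tau$ gives $\tau-\mathbb E\tau=\sum_ia_i(\xi_i-p_i)$. Here $a_i$ is the expected gain from making the $i$-th arc active rather than inactive. Every vertex gained is reached from the head of that arc through undiscovered vertices, so $0\le a_i\le\rho$. Also, $\sum_ip_i\le\tau$. Applying (2) with weights $a_i/(2\rho^2)$ yields
$$\frac{\tau-\rho}{2\rho^2}\le\frac{\tau}{4\rho^2}+O(\log n).$$

(iii) Let $Y_j$ count the active arcs found in $j$ steps. Exactly $j+|Q_j|-1$ of them are tree arcs, so $|Q_j|+Z_j=1+Y_j-j$. The probabilities exposed in each step sum to at most one, which gives the supermartingale property. For each $j\le n$, apply (2) with all weights equal to $1/\sqrt j$. □

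For a vertex $v$, let $q_j(v)$ be the sum of $P(x,v)$ over those of the first $j$ steps that begin with $v$ undiscovered, where $x$ is the vertex dequeued in the step. We call $q=q_\tau$ the *exposure vector*.

As in the birthday paradox, the squared Euclidean norm of $q$ is controlled by the number of collisions. A critical search can afford only one collision, in expectation, per vertex in its queue.

**Lemma 5.7 (Birthday inequality).** *For every stopping time $j\le\tau$,*
$$\mathbb E[\|q-q_j\|^2\mid\mathcal F_j]\le4|Q_j|.$$

*Proof.* Condition on $\mathcal F_j$ throughout. By Lemma 5.6(iii), $\mathbb E[Z_\tau-Z_j]\le|Q_j|$.

Only undiscovered vertices contribute to the norm, so fix such a vertex $v$. Continue the search while ignoring all arcs into $v$, and let $y_1,y_2,\dots$ be the vertices dequeued. Given this sequence, the arcs $y_iv$ are independently active with probabilities $p_i=P(y_i,v)$. The real search dequeues the same vertices up to and including the first $y_i$ for which $y_iv$ is active. Hence
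$$q(v)-q_j(v)=\sum_ip_i\,\mathbf 1[y_hv\text{ is inactive for all }h<i].$$

Square this expression. Given the sequence, the off-diagonal terms have expectation
$$2\sum_{i<l}p_ip_l\prod_{h<l}(1-p_h)\le2\sum_{i<l}p_ip_l\prod_{h<l,\ h\ne i}(1-p_h).$$
The right side is twice the probability that at least two arcs $y_iv$ are active. The real search eventually dequeues every $y_i$, so on that event it finds a non-tree arc with head $v$ after step $j$. Summed over $v$, the off-diagonal terms therefore contribute at most $2\mathbb E[Z_\tau-Z_j]$.

A step that dequeues $x$ contributes at most $\sum_vP(x,v)^2$ to the diagonal terms. For $x\ne z$, this equals $1/d(x)$. That is the probability that the arc from $x$ back to its parent is active, and this arc is a non-tree arc. These steps thus contribute at most $\mathbb E[Z_\tau-Z_j]$. The root contributes at most one, and only when $j=0$, in which case $|Q_j|=1$. □

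**Corollary 5.8.** *For all $z\in V$ and $U\subseteq V$, we have $\mathbb E|R_z\cap U|^2\le16|U|$. Consequently, $\rho=O(n^{1/3})$.*

*Proof.* Write
$$|R_z\cap U|=\mathbf 1[z\in U]+\sum_{v\in U}q(v)+X,$$
where $X$ is the martingale sum of $\xi_i-p_i$ over the exposed arcs into undiscovered vertices of $U$. Then $\mathbb EX^2\le\mathbb E\sum_{v\in U}q(v)\le|U|$. By Cauchy–Schwarz and Lemma 5.7, the middle term has second moment at most $4|U|$. The triangle inequality in $L^2$ gives the first claim.

Taking $U=V$ and using Lemma 5.6(i), we obtain $\Pr[\tau>s]\le\min\{5/\sqrt s,16n/s^2\}$. Sum over $s$, splitting at $n^{2/3}$. □

**Lemma 5.9.** *The vertex sets $R,R'$ of two independent sketches, with any targets, satisfy $|R\cap R'|=\tilde O(\rho)$ w.h.p.*

*Proof.* We first show that $\|q\|^2=\tilde O(\rho)$ w.h.p. Let $K=\tilde O(\rho)$ be the bound on the queue length from Lemma 5.6(iii). Divide the search into stages, ending a stage as soon as the exposure added during it has squared norm at least $8K$.

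By Lemma 5.7 and Markov's inequality, a stage that starts with at most $K$ queued vertices is completed with conditional probability at most $1/2$. So there are $O(\log n)$ stages w.h.p. One step adds a vector of norm at most one. Hence $\|q\|\le O(\log n)(\sqrt{8K}+1)$.

Let $q'$ be the exposure vector of the second search. Apply (3) first to the search for $R$ with $R'$ fixed, and then to the search for $R'$ with $q$ fixed. Arcs into an undiscovered vertex $v$ receive weight $\mathbf 1[v\in R']$ and $q(v)$, respectively. W.h.p.,
$$|R\cap R'|\le2\sum_{v\in R'}q(v)+O(\log n),\qquad\sum_{v\in R'}q(v)\le2\langle q,q'\rangle+O(\|q\|\log n).$$
The claim follows from $\langle q,q'\rangle\le\|q\|\|q'\|$. □

### 5.3 Large sketches force a large optimum

Sketches may be large in only a small part of the graph. The next lemma locates a region in which random seeds can exploit them. Let $h=\lfloor\log_2n\rfloor+1$.

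**Lemma 5.10.** *Let $a>0$, and suppose that $H=\{z:\rho_s(z)>ha\}$ is nonempty. There are sets $H\subseteq U\subseteq U'$ with $|U'|\le2|U|$ such that*
$$\mathbb E\min\{|R_z\cap U'|,s\}\ge a\quad\text{for every }z\in U.$$

*Proof.* Let $U_i=\{z:\rho_s(z)>(h-i)a\}$ for $0\le i\le h$. Since $2^h>n$, some $i<h$ has $|U_{i+1}|\le2|U_i|$. Take $U=U_i$ and $U'=U_{i+1}$.

Fix $z\in U$. Let $\Gamma$ consist of the simple paths from $z$ whose last vertex, and no other, lies outside $U'$. These are disjoint possibilities for a simple random walk stopped on leaving $U'$, so $\sum_{\gamma\in\Gamma}w(\gamma)\le1$.

Every vertex of $R_z\setminus U'$ is reached by an active $\gamma\in\Gamma$, followed by an active path from its endpoint $y$ that avoids the rest of $\gamma$. The set reachable from $y$ in this manner lies in $R_y$ and is independent of the arcs of $\gamma$. Since $\min\{\cdot,s\}$ is subadditive,
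$$(h-i)a<\rho_s(z)\le\mathbb E\min\{|R_z\cap U'|,s\}+(h-i-1)a.\qquad\square$$

**Lemma 5.11.** *Suppose that $\mathrm{OPT}\le10k\lambda$, where $\lambda\ge1$.*

*(i) We have $\rho\min\{k,\rho\}=\tilde O(k\lambda)$. In particular, $k\le\rho$ implies $\rho=\tilde O(\lambda)$.*

*(ii) There is an integer $L=\tilde O(\lambda^2)$ such that*
$$\sum_z\mathbb E\bigl[|R_z|\,\mathbf 1[|R_z|>L]\bigr]=\tilde O\bigl(k\lambda^2(\lambda+\rho)\bigr).$$

*Proof.* (i) Apply Lemma 5.10 with $s=n$ and $a=\rho/(2h)$. Choose $r=\min\{k,\lceil a/16\rceil\}$ independent uniform seeds from $U'$. For $z\in U$, put $X=|R_z\cap U'|$. By Bonferroni's inequality and Corollary 5.8, the seeds hit $R_z$ with probability at least
$$\frac{r\,\mathbb EX}{|U'|}-\binom r2\frac{\mathbb EX^2}{|U'|^2}\ge\frac{r\,(a-8(r-1))}{|U'|}\ge\frac{ra}{2|U'|}.$$
Summing over $z\in U$ gives $\mathrm{OPT}\ge ra/4$.

(ii) Put $a=40\lambda$, and let $g$ be an integer that is a sufficiently large multiple of $\log n$. For an integer $s$, put $L=2gs$. Let $K=O(\sqrt L\log n)$ be the bound from Lemma 5.6(iii) on the queue length during the first $L$ steps. Choose $s=\Theta(\lambda^2\log^5n)$ large enough that $Kha\le s/4$, and let $H=\{z:\rho_s(z)>ha\}$.

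We show that $H$ is small, and yet every long search contains many of its vertices. We use twice that $k$ independent uniform samples hit a fraction $x$ of a set with probability at least $(1-1/e)\min\{1,kx\}$.

*First, $|H|\le ks$.* Otherwise, Lemma 5.10 gives sets $U,U'$ with $|U'|>ks$. Then $k$ uniform seeds from $U'$ have expected influence at least
$$(1-1/e)\sum_{z\in U}\frac{k\,\mathbb E\min\{|R_z\cap U'|,s\}}{|U'|}\ge(1-1/e)\frac{ka}{2}>10k\lambda,$$
a contradiction.

*Second, w.h.p., $|R_z|>L$ implies $|R_z\cap H|=\Omega(s/\log n)$.* Call $j<\tau$ *light* if $|Q_j|\le K$ and $|Q_j\cap H|\le\sqrt s/40$. For light $j$, (1) and Lemma 5.6(i) give
$$\mathbb E[\min\{\tau-j,s\}\mid\mathcal F_j]\le Kha+\frac{\sqrt s}{40}\cdot10\sqrt s\le\frac s2.$$
So the search survives $s$ further steps with conditional probability at most $1/2$. Apply this at the first light $j$, then at the first light value at least $s$ steps later, and so on. Except with probability $2^{-g}$, at most $gs$ values of $j$ are light.

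Thus, w.h.p., if $\tau>L$, then at least $gs$ of the queues $Q_0,\dots,Q_{L-1}$ contain more than $\sqrt s/40$ vertices of $H$. The queue is first-in-first-out, so each vertex belongs to at most $K$ of these queues. Therefore $|R_z\cap H|\ge gs\sqrt s/(40K)=\Omega(s/\log n)$.

By these two facts, $k$ uniform seeds from $H$ hit such a set $R_z$ with probability $\Omega(1/\log n)$. Their expected influence is at most $\mathrm{OPT}$, and so
$$\sum_z\Pr[|R_z|>L]=\tilde O(k\lambda).$$
If $H$ is empty, the second fact gives this bound directly.

Finally, by (1), a search that continues beyond step $L$ with $|Q_L|\le K$ has conditional expected size at most $L+K\rho=\tilde O(\lambda^2+\lambda\rho)$. Multiplying the two bounds proves the claim. □

### 5.4 Time complexity

Both lemmas below concern an index whose sketches have the distribution in Lemma 5.3. The reachability trees may depend arbitrarily on the past.

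**Lemma 5.12.** *If $G$ and $G'$ differ in $\Delta\ge1$ edges, Sync at scale $\lambda$ takes expected time*
$$\tilde O\left(\Delta\left(1+\frac{\rho(G)+\rho(G')}{\lambda}\right)\right).$$

*Proof.* Use the completed configurations from the proof of Lemma 5.3. Each target has $b/\lambda$ sketches in expectation. The event $x\in R_z$ is independent of the arcs leaving $x$. By Lemma 5.1 and (4), the expected total number of switches is therefore at most $8\Delta b/\lambda$.

Skipping finds the switches in time proportional to their number plus $\Delta$, up to logarithmic factors. Only the fourth group wastes samples. If that group is nonempty, then $d\ge2$, so each pair is inactive with probability at least $1/2$. The waste at most doubles the expected work.

Every vertex of $D$ is reached by a simple old path with three parts: a path $\gamma$ ending at some $x$, an arc $xu$ that was switched off, and a path from $u$ avoiding $\gamma$. These parts depend on disjoint sets of arcs. For given $\gamma$ and $u$, the expected number of such vertices is at most
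$$w(\gamma)\,|P(x,u)-P'(x,u)|\,\rho(G).$$
This holds whichever tree is stored. By Lemma 5.1 and (4), the expected sum of $|D|$ over all sketches is at most $8\Delta b\rho(G)/\lambda$.

Similarly, every new vertex is reached by a simple new path containing an arc that was switched on. The expected total number of new vertices is thus at most $8\Delta b\rho(G')/\lambda$. W.h.p., every vertex has $O(\log n)$ active outgoing arcs in both configurations, so these bounds also cover the arcs processed by the repair searches.

It remains to account for scanning the non-tree arcs of each affected sketch. Their number does not depend on the choice of tree, and is $\tilde O(\rho(G))$ w.h.p. by Lemma 5.6(iii). There are no more affected sketches than switches. □

**Lemma 5.13.** *If $\mathrm{OPT}\le10k\lambda$, Algorithm 1 at scale $\lambda$ takes expected time $\tilde O(k\lambda\min\{k,\rho\})$.*

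*Proof.* Let $S$ be the output. By (5), $|I_S|=O(kb)$ w.h.p. A scan that ends in selection has length at most $(r+1)/(1-\epsilon)$. These scans cost $\tilde O(k)$ in total.

A scan that ends in rejection removes more than $\epsilon\kappa+1$ entries from $I_v$. It therefore removes at least an $\epsilon$ fraction of them, and $v$ lies in at least two sketches of $I_S$. Identify each sketch with its vertex set. Let $J$ count the pairs $(v,R)$ such that $R\in I_S$, $v\in R$, and $v$ lies in another sketch of $I_S$. Each entry is removed at most once, so rejections cost $\tilde O(J)$. Summing over sketches and over ordered pairs of distinct sketches, respectively, we have
$$J\le\sum_{R\in I_S}|R|,\qquad J\le\sum_{R,R'\in I_S}|R\cap R'|.$$

By a union bound, Lemmas 5.6(ii) and 5.9 hold for all sketches and all pairs simultaneously. The dependence of $S$ on the index is thus harmless. There are three cases.

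- If $k\le\rho$, then Lemmas 5.9 and 5.11(i) give $J=\tilde O(k^2\rho)=\tilde O(k^2\lambda)$ w.h.p.
- If $\rho<k$ and $\rho\le\lambda$, then Lemma 5.6(ii) gives $J=\tilde O(k\rho^2)=\tilde O(k\lambda\rho)$ w.h.p.
- If $\lambda<\rho<k$, take $L$ from Lemma 5.11(ii). The covered sketches of size at most $L$ contribute $\tilde O(k\lambda^2)$. The larger sketches in the *entire* index have expected total size $(b/\lambda)\cdot\tilde O(k\lambda^2\rho)$. Hence $\mathbb EJ=\tilde O(k\lambda\rho)$. □

We now obtain our two results.

**Theorem 5.14.** *Consider the WC model on an undirected graph with $n$ fixed vertices, initially without edges, under an oblivious sequence of edge additions and deletions. After $\tilde O(n)$ initialization, an index of expected size $\tilde O(n+m)$ can process each update in expected time $\tilde O(n^{1/3})$. At each time $t$, w.h.p., its estimates satisfy $|\hat\sigma(S)-\sigma_t(S)|\le\epsilon\sigma_t(S)$ for all $S\subseteq V$.*

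*Proof.* Keep only $I^1$, and call Sync after each update. Accuracy follows from (5) and $\sigma(S)\ge|S|$. The time bound follows from Lemma 5.12 and Corollary 5.8. By Lemma 5.1, the sketches contain $b\sum_v\sigma(\{v\})\le b(n+2m)$ vertices in expectation. Each contributes at most one active arc in expectation. □

**Theorem 5.15.** *In the setting of Theorem 5.14, for any given $1\le k\le n$, one can maintain a set $S$ of $k$ vertices such that, at each time $t$, w.h.p.,*
$$\sigma_t(S)\ge(1-1/e-\epsilon)\mathrm{OPT}_t.$$
*The expected total time for $T$ updates is $\tilde O(n+T\min\{k,n^{1/3}\})$.*

*Proof.* Run Algorithm 2 with $\epsilon/20$ in place of $\epsilon$. Theorem 5.5 gives the approximation guarantee. Initialization, including the call at time zero, takes $\tilde O(n)$ time. The work outside refreshes is $\tilde O(1)$ per update.

Let $\mu=\min\{k,n^{1/3}\}$ and fix a scale $\lambda$. Call a time $t$ *good* if $\mathrm{OPT}_t\le10k\lambda$. Time zero is good. At a good time, $\rho(G_t)/\lambda=\tilde O(\mu)$. Indeed, if $\rho\ge k$, the ratio is $\tilde O(1)$ by Lemma 5.11(i). Otherwise it is at most $\rho=O(\mu)$ by Corollary 5.8.

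Condition on the randomness of larger scales. This fixes the positive refresh times $t_1<t_2<\cdots$ of scale $\lambda$, without affecting that scale's own randomness. Put $t_0=0$. If $t_{i-1}$ and $t_i$ are both good, Lemmas 5.12 and 5.13 bound the expected cost of the refresh at $t_i$ by
$$\tilde O\bigl((t_i-t_{i-1})\mu+k\lambda\mu\bigr)=\tilde O\bigl((t_i-t_{i-1})\mu\bigr),$$
because $t_i-t_{i-1}\ge B_\lambda=\Omega(\epsilon k\lambda)$. The times in between need not be good, since Sync never visits their graphs. These costs sum to $\tilde O(T\mu)$.

By Theorem 5.5, a given time that is not good is a refresh time with probability at most $n^{-c}$. It then affects at most two refreshes, each of polynomial cost. For large $c$, such times contribute $O(T)$ in expectation. Summing over the $O(\log n)$ scales completes the proof. □

## 6. CONCLUSIONS

For the WC model on undirected networks, reachability trees and skipping yield provably fast updates, even when every update renormalizes the probabilities. Against oblivious edge updates, a $(1-1/e-\epsilon)$-approximate seed set can be maintained in expected amortized time $\tilde O(\min\{k,n^{1/3}\})$. The near-linear lower bound for arbitrary probabilities therefore does not extend to this standard setting.

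We have not implemented the method or optimized its logarithmic factors, and we do not claim that the bounds are optimal. We leave open whether polylogarithmic update time is possible for every $k$, and what can be achieved for directed weighted cascades or against adaptive updates.

## 7. REFERENCES

[1] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *Journal of Statistical Physics*, 36, 1984.

[2] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[4] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In *SIGMOD*, 2020.

[5] M. T. Hajiaghayi. Fully dynamic unconstrained submodular maximization. arXiv:2610.38865, 2026.

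[6] J. Huang and S. Wang. DIPS: Optimal dynamic index for Poisson πps sampling. In *KDD*, 2025.

[7] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[8] M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 7, 1978.

[9] A. Nachmias and Y. Peres. The critical random graph, with martingales. *Israel Journal of Mathematics*, 176, 2010.

[10] N. Ohsaka, T. Akiba, Y. Yoshida, and K. Kawarabayashi. Dynamic influence analysis in evolving networks. *PVLDB*, 9(12), 2016.

[11] B. Peng. Dynamic influence maximization. In *NeurIPS*, 2021.

[12] G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: Towards closing the $(1-1/e)$ gap. In *EC*, 2019.

[13] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[14] Y. Yang, Z. Wang, J. Pei, and E. Chen. Tracking influential individuals in dynamic networks. *IEEE Transactions on Knowledge and Data Engineering*, 29(11), 2017.

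[15] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
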